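\documentclass[11pt]{article}

\usepackage{bm}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\usepackage{typearea}
\typearea{12}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Wasserstein Scores of Elliptical Models \\ and Infinitesimal Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein score of a statistical model is defined by a Poisson equation, which can rarely be solved in closed form.
Amari and Matsuda solved it for the elliptically symmetric deformation model: the score is a quadratic function whose Hessian satisfies a Sylvester equation.
We give a short proof of their theorem.
One application of the chain rule reduces the Poisson equation to $\tr K+\nabla\log f(\bm{z})^{\top}K\bm{z}=0$, where $f$ is the waveform and $K$ is a constant matrix.
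The Sylvester equation says that $K$ is skew-symmetric, and then each of the two terms is zero.
The argument treats location and deformation together.
It also supplies a symmetrization that is missing from the original formula for the off-diagonal parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the Wasserstein score ($W$-score) of a family of probability densities on $\mathbb{R}^d$.
It was introduced by \citet{LZ} as the counterpart of the Fisher score for the metric of \citet{Otto}, and it underlies a Cram\'er--Rao theory of sensitivity to additive noise (see e.g.\ \citet{AM,NM,GJS}).

Let $f(\bm{z})$ be a probability density with mean $0$ and covariance matrix $I$, called the waveform.
It generates the affine deformation model
\begin{equation}
	\label{eq:model}
	p(\bm{x},\bm{\theta})=|\Lambda|\,f(\bm{z}),\qquad \bm{z}=\Lambda(\bm{x}-\bm{\mu}),\qquad \bm{\theta}=(\bm{\mu},\Lambda),
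\end{equation}
where $\bm{\mu}\in\mathbb{R}^d$, the matrix $\Lambda$ is symmetric positive definite, and $|\Lambda|$ is its determinant.
Thus $\bm{x}$ has mean $\bm{\mu}$ and covariance matrix $\Lambda^{-2}$.
The model is elliptically symmetric when $f(\bm{z})$ depends only on $\|\bm{z}\|$.

\citet[Theorem~1]{AM} proved that the $W$-scores of the elliptically symmetric model are explicit quadratic functions which do not depend on $f$.
This is their main theorem, from which they deduce that the Wasserstein estimator is the moment estimator and that shape and deformation are orthogonal.
Their proof handles $\bm{\mu}$ and $\Lambda$ separately.
For $\Lambda$, it expands each of the three terms of the Poisson equation, matches the coefficients of two quadratic polynomials, and cancels the remaining constants by a trace formula for the Sylvester equation.
We know of no other written proof for general elliptical models.
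The case $d=1$ is in \citet{LZ}.

\citet{Gelbrich} computed the Wasserstein distance within an elliptical model, where the optimal transport maps are affine.
The Riemannian geometry of the Gaussian model was developed by \citet{Takatsu} and \citet{MMP}.
For this model, \citet[Propositions~2--4]{DA} obtain the quadratic potentials by pushing the distribution forward along affine flows; see also \citet{Peyre}.

The idea behind our proof is to split a velocity field into a gradient and a measure-preserving part.
This idea is classical \citep{Brenier,Otto}, and its matrix form for Gaussian distributions can be found in \citet{Modin} and \citet{DA}.
Closest to our computation, \citet[Proposition~2]{BN} show that the affine fields preserving a Gaussian density are given by skew-symmetric matrices in the standardized variable $\bm{z}$.
What we add is to write the whole Poisson equation in this variable, for an arbitrary waveform, without evaluating its terms separately.
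The theorem can then be read off.

Section~\ref{sec:score} fixes the definitions.
Section~\ref{sec:ellip} gives the proof and compares it with other arguments.
Section~\ref{sec:rough} extends the result to waveforms that are not smooth, and Section~\ref{sec:conc} concludes.

\section{Wasserstein score and estimator}
\label{sec:score}

Except in Section~\ref{sec:rough}, the waveform $f$ is positive and continuously differentiable, and we put $l=\log f$.
For a direction $u=(\bm{m},H)\in\mathbb{R}^d\times\mathbb{R}^{d\times d}$, let $\partial_u$ be the derivative at $t=0$ along
\begin{equation*}
	\bm{\theta}_t=(\bm{\mu}+t\bm{m},\ \Lambda+tH).
\end{equation*}
The curve stays in the parameter space for small $t$ when $H$ is symmetric.
Since the formula \eqref{eq:model} makes sense for all matrices near $\Lambda$, we allow any $H$.

The $W$-score in the direction $u$ is a $C^2$ function $S$ of $\bm{x}$ satisfying $\partial_u p+\nabla_{\bm{x}}\cdot(p\nabla_{\bm{x}}S)=0$ and ${\rm E}_{\bm{\theta}}[S]=0$.
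After division by $p$, the first condition becomes the Poisson equation
\begin{equation}
	\label{eq:poisson}
	\partial_u\log p+(\nabla_{\bm{x}}\log p)^{\top}\nabla_{\bm{x}}S+\Delta_{\bm{x}}S=0.
\end{equation}
As usual, the Wasserstein information ${\rm E}_{\bm{\theta}}\|\nabla_{\bm{x}}S\|^2$ is required to be finite, which is automatic for quadratic $S$.
Uniqueness of the score is left to regularity conditions in \cite{AM}, so that the content of the theorem is to exhibit a solution.
For completeness, the Appendix shows that no further condition is needed.

Let $\bm{e}_1,\dots,\bm{e}_d$ be the standard basis and $E_{ij}=\bm{e}_i\bm{e}_j^{\top}$.
The scores $S^W_{\mu_i}$ and $S^W_{\Lambda_{ij}}$ are those in the directions
\begin{equation}
	\label{eq:dir}
	u=(\bm{e}_i,0)\qquad\text{and}\qquad u=\left(0,\ \tfrac12(E_{ij}+E_{ji})\right),
\end{equation}
respectively.
This agrees with the calculation in \cite{AM}, where $\partial/\partial\Lambda_{ij}$ sends $\log|\Lambda|$ to $(\Lambda^{-1})_{ij}$ and $\bm{y}^{\top}\Lambda^2\bm{y}$ to $\bm{y}^{\top}(\Lambda E_{ij}+E_{ij}\Lambda)\bm{y}$.
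Given observations $\bm{x}_1,\dots,\bm{x}_n$, the Wasserstein estimator is the value of $\bm{\theta}$ at which all these scores have sample mean zero.

\section{Elliptically symmetric model}
\label{sec:ellip}

The first two terms of \eqref{eq:poisson} form a single derivative, namely that of $\log p$ when $\bm{\theta}$ moves with velocity $u$ and $\bm{x}$ moves with velocity $\nabla_{\bm{x}}S$.
It is easily computed in the variable $\bm{z}$.

\begin{lemma}\label{lem}
	Let $u=(\bm{m},H)$ and $\nabla_{\bm{x}}S=\bm{m}+A(\bm{x}-\bm{\mu})$, and put $K=(H+\Lambda A)\Lambda^{-1}$.
	Then, for any waveform, the left-hand side of \eqref{eq:poisson} equals
	\begin{equation}
		\label{eq:key}
		\tr K+\nabla l(\bm{z})^{\top}K\bm{z}.
	\end{equation}
\end{lemma}
\begin{proof}
	When $\bm{\theta}$ is replaced by $\bm{\theta}_t$ and $\bm{x}$ by $\bm{x}+t\nabla_{\bm{x}}S$, the vector $\bm{z}=\Lambda(\bm{x}-\bm{\mu})$ becomes
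	\begin{equation*}
		(\Lambda+tH)(I+tA)(\bm{x}-\bm{\mu})=\bm{z}+tK\bm{z}+O(t^2).
	\end{equation*}
	Differentiating $\log p=\log|\Lambda|+l(\bm{z})$ at $t=0$ therefore gives
	\begin{equation*}
		\partial_u\log p+(\nabla_{\bm{x}}\log p)^{\top}\nabla_{\bm{x}}S=\tr(H\Lambda^{-1})+\nabla l(\bm{z})^{\top}K\bm{z}.
	\end{equation*}
	Adding $\Delta_{\bm{x}}S=\tr A=\tr(\Lambda A\Lambda^{-1})$ yields \eqref{eq:key}.
\end{proof}

\begin{theorem}[Amari and Matsuda]\upshape
	\label{thm}
	Let the model \eqref{eq:model} be elliptically symmetric.
	For every $u=(\bm{m},H)$, the Sylvester equation
	\begin{equation}
		\label{eq:sylvester}
		\Lambda^2A+A\Lambda^2=-\Lambda H-H^{\top}\Lambda
	\end{equation}
	has a unique solution $A$, this solution is symmetric, and the $W$-score in the direction $u$ is
	\begin{equation}
		\label{eq:score}
		S(\bm{x})=\bm{m}^{\top}(\bm{x}-\bm{\mu})+\frac12(\bm{x}-\bm{\mu})^{\top}A(\bm{x}-\bm{\mu})-\frac12\tr(A\Lambda^{-2}).
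	\end{equation}
\end{theorem}
\begin{proof}
	In an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\lambda_1,\dots,\lambda_d$, the left-hand side of \eqref{eq:sylvester} has entries $(\lambda_a^2+\lambda_b^2)A_{ab}$.
	Hence $A$ exists and is unique, and it is symmetric because the right-hand side is.
	The function \eqref{eq:score} has mean zero and gradient $\bm{m}+A(\bm{x}-\bm{\mu})$, so Lemma~\ref{lem} applies.
	By \eqref{eq:sylvester},
	\begin{equation*}
		\Lambda(K+K^{\top})\Lambda=\Lambda H+\Lambda^2A+H^{\top}\Lambda+A\Lambda^2=0.
	\end{equation*}
	Thus $K$ is skew-symmetric, so that $\tr K=0$ and $K\bm{z}$ is orthogonal to $\bm{z}$.
	Since $l$ is constant on spheres about the origin, $\nabla l(\bm{z})^{\top}K\bm{z}=0$.
	Both terms of \eqref{eq:key} vanish, which proves \eqref{eq:poisson}.
\end{proof}

The coordinate form stated in \cite{AM} is the special case \eqref{eq:dir}:
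\begin{equation*}
	S^W_{\mu_i}=x_i-\mu_i,\qquad
	S^W_{\Lambda_{ij}}=\frac12\bm{x}^{\top}A\bm{x}+\bm{b}^{\top}\bm{x}-{\rm E}_{\bm{\theta}}\left[\frac12\bm{x}^{\top}A\bm{x}+\bm{b}^{\top}\bm{x}\right],\qquad \bm{b}=-A\bm{\mu}.
\end{equation*}
Here $A=(A_0+A_0^{\top})/2$, where $A_0$ is the unique solution of
\begin{equation}
	\label{eq:printed}
	\Lambda^2A_0+A_0\Lambda^2=-\Lambda E_{ij}-E_{ij}\Lambda.
\end{equation}
Indeed, the average of \eqref{eq:printed} and its transpose is \eqref{eq:sylvester} with $H=(E_{ij}+E_{ji})/2$.

Note that the arXiv text of \cite{AM} has $A_0$ in place of $A$, and its proof treats $A_0$ as symmetric.
The two formulas always have the same quadratic term, and they coincide when $i=j$ or $\bm{\mu}=0$.
In general, however, the symmetrization is needed in $\bm{b}$.
For example, take $d=2$, $\Lambda=I$, $\bm{\mu}=\bm{e}_2$ and $(i,j)=(1,2)$.
Then $A_0=-E_{12}$, and the unsymmetrized formula is $x_1-x_1x_2/2$.
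Its gradient at $\bm{\mu}$ is $\bm{e}_1/2$, whereas by \eqref{eq:score} the score in any direction $(0,H)$ has gradient zero there.

The description of the estimator in \cite[Corollary~1]{AM} follows at once.

\begin{corollary}\upshape
	Let $\bar{\bm{x}}$ be the sample mean, and assume that $\hat{\Sigma}=n^{-1}\sum_{r=1}^n(\bm{x}_r-\bar{\bm{x}})(\bm{x}_r-\bar{\bm{x}})^{\top}$ is non-singular.
	In every elliptically symmetric model \eqref{eq:model}, the Wasserstein estimator is $(\bar{\bm{x}},\hat{\Sigma}^{-1/2})$.
\end{corollary}
\begin{proof}
	For symmetric $H$, equation \eqref{eq:sylvester} reads $(\lambda_a^2+\lambda_b^2)A_{ab}=-(\lambda_a+\lambda_b)H_{ab}$ in the eigenbasis, so $H\mapsto A$ is a linear bijection of the symmetric matrices.
	The estimating equations therefore say that \eqref{eq:score} has sample mean zero for all $\bm{m}$ and all symmetric $A$.
	This is equivalent to $\bm{\mu}=\bar{\bm{x}}$ and $\Lambda^{-2}=\hat{\Sigma}$.
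\end{proof}

We now compare the proof with the other routes to Theorem~\ref{thm}.
All of them need the solvability of the Sylvester equation.
Beyond this, we used only the chain rule and the derivative of $\log|\Lambda|$.
Relative to \cite{AM}, the separate location case, the derivatives of $\|\Lambda(\bm{x}-\bm{\mu})\|$, the matching of coefficients and the trace formula have all disappeared.
The two cancellations verified there, one for the polynomial part and one for the constant, both come from $K+K^{\top}=0$.

The Gaussian argument of \cite{DA,Peyre} can also be adapted to elliptical models.
One shows that an affine flow keeps the distribution in the model, finds the evolution of its mean and covariance, uses the continuity equation for a pushed-forward density, and converts the derivative of the covariance $\Lambda^{-2}$ into that of $\Lambda$.
Alternatively, one can differentiate the explicit optimal transport map, which involves a matrix square root, and identify the derivative with the gradient of the score through \cite[Proposition~8.4.6]{AGS}.
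Lemma~\ref{lem} replaces these steps by an identity at a single point $\bm{x}$ in the given parameter $\Lambda$, and it uses no fact about the transport of measures.

\section{Non-smooth waveforms}
\label{sec:rough}

The proof in \cite{AM} differentiates $\log f$, but that paper also mentions waveforms such as the uniform density on a ball.
For these, \eqref{eq:poisson} has to be read in the weak sense, and the same matrix $K$ gives the result.

\begin{proposition}\upshape
	Let $f$ be any spherically symmetric waveform, and let $S$ be given by \eqref{eq:sylvester} and \eqref{eq:score}.
	Then, for every smooth function $\varphi$ with compact support,
	\begin{equation*}
		\partial_u{\rm E}_{\bm{\theta}}[\varphi]={\rm E}_{\bm{\theta}}\left[(\nabla_{\bm{x}}\varphi)^{\top}\nabla_{\bm{x}}S\right].
	\end{equation*}
\end{proposition}
\begin{proof}
	Let $Z$ have density $f$.
	Since $K$ is skew-symmetric, $e^{tK}Z$ also has density $f$, and so
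	\begin{equation*}
		X_t=\bm{\mu}+t\bm{m}+(\Lambda+tH)^{-1}e^{tK}Z
	\end{equation*}
	has density $p(\cdot,\bm{\theta}_t)$.
	Its velocity at $t=0$ is
	\begin{equation*}
		\bm{m}+\Lambda^{-1}(K-H\Lambda^{-1})Z=\bm{m}+A\Lambda^{-1}Z=\nabla_{\bm{x}}S(X_0).
	\end{equation*}
	For small $t$ the velocity is bounded by a constant times $1+\|Z\|$, so we may differentiate ${\rm E}[\varphi(X_t)]$ under the expectation.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The Sylvester equation in the theorem of Amari and Matsuda selects the gradient field under which the standardized variable $\bm{z}$ undergoes an infinitesimal rotation.
A rotation changes neither volume nor a spherically symmetric density, and this is why the $W$-score is the same for all such waveforms.

Lemma~\ref{lem} does not assume symmetry.
For a general waveform, it shows that the quadratic function \eqref{eq:score} fails to solve the Poisson equation by exactly the angular derivative $\nabla l(\bm{z})^{\top}K\bm{z}$.
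Finding the correction that removes this term would answer the question about general affine deformation models raised in \cite{AM}.

\appendix

\section{Proof of uniqueness of the score}

Let $w$ be the difference of two $W$-scores in the same direction.
Then $\nabla\cdot(p\nabla w)=0$, ${\rm E}_{\bm{\theta}}[w]=0$ and ${\rm E}_{\bm{\theta}}\|\nabla w\|<\infty$.
Take a smooth function $\chi\ge0$ with compact support and $\chi(0)=1$, and put $\chi_R(\bm{x})=\chi(\bm{x}/R)$.
Multiplying the equation by $\chi_R\arctan w$ and integrating by parts, we obtain
\begin{equation*}
	\int\chi_R\frac{\|\nabla w\|^2}{1+w^2}\,p\,{\rm d}\bm{x}
	=-\int(\arctan w)(\nabla\chi_R)^{\top}(\nabla w)\,p\,{\rm d}\bm{x}
	\le\frac{\pi}{2R}\left(\sup\|\nabla\chi\|\right){\rm E}_{\bm{\theta}}\|\nabla w\|.
\end{equation*}
Let $R\to\infty$.
Since $p>0$, Fatou's lemma gives $\nabla w=0$.
Hence $w$ is a constant with mean zero, that is, $w=0$.

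\begin{thebibliography}{99}

\bibitem[Amari and Matsuda(2024)]{AM}
Amari, S. and Matsuda, T. (2024).
Information geometry of Wasserstein statistics on shapes and affine deformations.
\textit{Information Geometry}, \textbf{7}, 285--309. arXiv:2307.12508.

\bibitem[Ambrosio et~al.(2008)]{AGS}
Ambrosio, L., Gigli, N. and Savar\'e, G. (2008).
\textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem[Bartosh and Naesseth(2026)]{BN}
Bartosh, G. and Naesseth, C.~A. (2026).
Gaussian flow dynamics: simulation-free neural SDE learning beyond one-time marginals.
arXiv:2610.04390.

\bibitem[Brenier(1991)]{Brenier}
Brenier, Y. (1991).
Polar factorization and monotone rearrangement of vector-valued functions.
\textit{Communications on Pure and Applied Mathematics}, \textbf{44}, 375--417.

\bibitem[Datar and Ay(2025)]{DA}
Datar, A. and Ay, N. (2025).
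Information geometry for Wasserstein KL divergence of Gaussian measures on $\mathbb{R}^n$.
arXiv:2503.24022 (extended version).

\bibitem[Garc\'ia Trillos et~al.(2025)]{GJS}
Garc\'ia Trillos, N., Jaffe, A.~Q. and Sen, B. (2025).
Wasserstein-Cram\'er-Rao theory of unbiased estimation.
arXiv:2511.07414.

\bibitem[Gelbrich(1990)]{Gelbrich}
Gelbrich, M. (1990).
On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces.
\textit{Mathematische Nachrichten}, \textbf{147}, 185--203.

\bibitem[Li and Zhao(2023)]{LZ}
Li, W. and Zhao, J. (2023).
Wasserstein information matrix.
\textit{Information Geometry}, \textbf{6}, 203--255.

\bibitem[Malag\`o et~al.(2018)]{MMP}
Malag\`o, L., Montrucchio, L. and Pistone, G. (2018).
Wasserstein Riemannian geometry of positive definite matrices.
arXiv:1801.09269.

\bibitem[Modin(2016)]{Modin}
Modin, K. (2016).
Geometry of matrix decompositions seen through optimal transport and information geometry.
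arXiv:1601.01875.

\bibitem[Nishimori and Matsuda(2025)]{NM}
Nishimori, H. and Matsuda, T. (2025).
On the attainment of the Wasserstein--Cramer--Rao lower bound.
arXiv:2506.12732.

\bibitem[Otto(2001)]{Otto}
Otto, F. (2001).
The geometry of dissipative evolution equations: the porous medium equation.
\textit{Communications in Partial Differential Equations}, \textbf{26}, 101--174.

\bibitem[Peyr\'e(2025)]{Peyre}
Peyr\'e, G. (2025).
Optimal transport for machine learners.
arXiv:2505.06589.

\bibitem[Takatsu(2011)]{Takatsu}
Takatsu, A. (2011).
Wasserstein geometry of Gaussian measures.
\textit{Osaka Journal of Mathematics}, \textbf{48}, 1005--1026.

\end{thebibliography}

\end{document}
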